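\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{notation}{Notation}

\newcommand{\model}{\mbox{AA-CBR-$\mathcal{P}$}}
\newcommand{\att}{\rightsquigarrow}
\newcommand{\nd}{\bar\delta}
\newcommand{\G}{\mathbb{G}}
\newcommand{\U}{\mathcal{S}}

\title{Forced Outcomes in Preference-Based Abstract Argumentation\\ for Case-Based Reasoning\\ (with Appendix)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Preference-Based Abstract Argumentation for Case-Based Reasoning} (\model) classifies a new case through a debate between past cases. Gould et al.\ proved that if the model is regular, the casebase is coherent and all preferred cases agree, then these cases force the prediction. We replace this sufficient condition by a necessary and sufficient one that needs none of the three hypotheses. It applies whenever knowledge of the casebase is given separately for each characterisation and is \emph{convex}, which allows for unseen, optional and possibly mislabelled cases. With $m$ possible cases there can be exponentially many candidate casebases, yet one of them, built in time cubic in $m$, decides whether an outcome is forced. Allowing any non-convex kind of uncertainty makes the problem coNP-complete. For regular models we also obtain the optimal form of the original theorem: we characterise exactly which sets of preferred cases, and which sets of nearest cases, determine the prediction.
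\end{abstract}

\section{Introduction}

\emph{Abstract argumentation} evaluates arguments by looking only at the attacks between them~\cite{dung}. \emph{Abstract Argumentation for Case-Based Reasoning} (AA-CBR) turns it into a binary classifier: past cases act as arguments, and the prediction depends on whether a default argument survives~\cite{cst,dear}. Gould et al.~\cite{gould} extended this model to \model, in which cases are compared by several preorders ranked by the user.

A user of such a model will want to know which past cases suffice to fix a prediction. \v{C}yras et al.~\cite{cst} showed that a unique nearest case suffices. Paulino-Passos and Toni~\cite{ppt} extended this to several nearest cases with a common outcome. The main theorem of Gould et al.~\cite{gould} requires agreement only among the \emph{preferred} cases, which form a subset of the nearest ones. To our knowledge, it is the strongest result of this kind.

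However, these results all assume a regular model and a coherent casebase, and they are silent once two preferred cases disagree. They also cannot use anything that is known about the remaining cases. In this work we determine exactly when partial knowledge of the casebase forces the prediction. Our contributions are as follows:
\begin{itemize}
\item A necessary and sufficient condition for a convex uncertain casebase to force an outcome, without regularity, coherence or agreement (Theorem~\ref{thm:main}).
\item When the possible cases are finitely many, a single worst-case casebase that decides this condition in polynomial time (also Theorem~\ref{thm:main}).
\item For regular models, a closed-form description of the sets of preferred or nearest cases that determine the prediction (Theorem~\ref{thm:preferred}). It strictly strengthens Theorems~2 and~3 of~\cite{gould}, and no further guarantee can be drawn from these sets alone.
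\item A dichotomy: every non-convex kind of uncertainty makes the forcing problem coNP-complete (Theorem~\ref{thm:dichotomy}).
\end{itemize}

Section~\ref{sec:prelim} recalls the model and Section~\ref{sec:motivation} illustrates the difficulty. Section~\ref{sec:definitions} introduces uncertain casebases and certificates, and Section~\ref{sec:results} states our results. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and conclude. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Abstract Argumentation}

An \emph{argumentation framework} (AF)~\cite{dung} consists of a set of arguments, here finite, and an attack relation $\att$ on it. A set $E$ \emph{defends} $\beta$ if each attacker of $\beta$ is attacked by a member of $E$. Let $G_{-1}=\emptyset$, and let $G_i$ be the set of arguments defended by $G_{i-1}$. The \emph{grounded extension} is $\G=\bigcup_i G_i$. It contains every argument that it defends.

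\subsection{Preference-Based AA-CBR}

Let $X$ be a set of \emph{characterisations} and $Y=\{\delta,\nd\}$ the set of \emph{outcomes}. We write $\bar y$ for the outcome other than $y$. A \emph{case} is a pair $\alpha=(x_\alpha,y_\alpha)\in X\times Y$, and it is a \emph{$y$-case} if $y_\alpha=y$. The \emph{default argument} is a fixed case $d=(x_\delta,\delta)$. A \emph{casebase} is a finite set of cases. As $d$ always takes part in the debate, we count it as a member of every casebase.

Throughout, we fix a sequence $\mathcal P=\langle\succcurlyeq_1,\dots,\succcurlyeq_n\rangle$ of preorders on $X$, with strict parts $\succ_i$ and equivalences $=_i$. We also fix a new case $N$ with characterisation $x_N$, and an irrelevance relation, which divides the cases into those \emph{relevant} and those \emph{irrelevant} to $N$.

\begin{notation}
For $x,x'\in X$ we write:
\begin{itemize}
\item $x\ge x'$ if $x\succcurlyeq_i x'$ for all $i$, with strict part $>$ and equivalence $\equiv$;
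\item $x\sqsupset x'$ if for some $i$ we have $x\succ_i x'$ and $x=_j x'$ for all $j<i$;
\item $x\sqsupseteq x'$ if $x\sqsupset x'$ or $x\equiv x'$.
\end{itemize}
Cases are compared through their characterisations.
\end{notation}

The lexicographic relation $\sqsupset$ is a strict partial order that respects $\equiv$, and $x>x'$ implies $x\sqsupset x'$.

\begin{definition}[Adapted from~\cite{gould}]\label{def:model}
The AF of a casebase $D$ has arguments $D\cup\{N\}$. The new case $N$ is unattacked and attacks exactly the irrelevant cases. For $\alpha,\beta\in D$, we have $\alpha\att\beta$ iff $y_\alpha\ne y_\beta$ and either
\begin{enumerate}
\item $\alpha\sqsupset\beta$, and no $\gamma\in D$ has $y_\gamma=y_\alpha$ and $\alpha>\gamma\sqsupset\beta$; or
\item $\alpha\equiv\beta$.
\end{enumerate}
The casebase $D$ \emph{predicts} $\delta$ if $d\in\G$, and $\nd$ otherwise.
\end{definition}

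Gould et al.\ state the first condition one preorder at a time. Appendix~\ref{app:derive} checks that the two formulations agree.

A casebase is \emph{coherent} if equivalent cases in it have the same outcome. The model is \emph{regular} if $x\ge x_\delta$ for all $x\in X$, and a case $\alpha$ is relevant iff $x_N\ge x_\alpha$. In a regular model, the \emph{nearest} cases of $D$ are the $>$-maximal ones among its relevant cases, and the \emph{preferred} cases are the $\sqsupset$-maximal ones among the nearest cases. Each relevant case of $D$ is $\le$ some nearest case, so the preferred cases are also exactly the $\sqsupset$-maximal ones among the relevant cases of $D$.

\begin{theorem}[{Gould et al.~\cite[Theorem~3]{gould}}]\label{thm:old}
In a regular model, if $D$ is coherent and all its preferred cases have outcome $y$, then $D$ predicts $y$.
\end{theorem}

\section{Motivations}\label{sec:motivation}

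Theorem~\ref{thm:old} tells us that, under its hypotheses, doubts about the non-preferred cases are harmless. To go further, one might test a prediction by including every doubtful case with the opposite outcome and omitting every doubtful case with the predicted one. This test is unsound.

\begin{example}\label{ex:motivation}
Let a characterisation be a pair of sets, of high-priority features from $\{h,k\}$ and of low-priority features from $\{a\}$. We use the regular model in which $\succcurlyeq_1$ and $\succcurlyeq_2$ compare these two sets by $\supseteq$. Let $d=(\emptyset,\emptyset,-)$ and $x_N=(\{h,k\},\{a\})$. Consider
\[
C_1=(\{h\},\{a\},+),\quad C_2=(\{k\},\emptyset,-),\quad C_3=(\emptyset,\{a\},+),\quad C_4=(\{h\},\emptyset,+).
\]
Suppose that $C_1$ and $C_2$ are trusted, while $C_3$ and $C_4$ are doubtful. The preferred cases are always $C_1$ and $C_2$, and they disagree. Three of the candidate casebases are:
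\begin{center}
\begin{tabular}{llc}
\toprule
Casebase & Attacks & Prediction\\
\midrule
$\{d,C_1,C_2\}$ & $C_1\att d$ & $+$\\
$\{d,C_1,C_2,C_3\}$ & $C_2\att C_3\att d$ & $-$\\
$\{d,C_1,C_2,C_3,C_4\}$ & $C_2\att C_3\att d$,\quad $C_4\att d$ & $+$\\
\bottomrule
\end{tabular}
\end{center}
Both the smallest and the largest casebase predict $+$. Yet adding the \emph{positive} case $C_3$ alone changes the prediction to $-$, because $C_3$ blocks the attack by $C_1$ and is then defeated by $C_2$.
\end{example}

Disagreement does not always leave the prediction open. We will see that every casebase whose preferred cases are $C_2$ and $C_4$ predicts $+$. An exact criterion must distinguish these two situations, so it must take account of the attacks that a case blocks as well as those that it makes.

\section{Uncertain Casebases and Certificates}\label{sec:definitions}

We begin by describing partial knowledge of a casebase. For a set of cases $D$, let $D(x)=\{y:(x,y)\in D\}$ be the set of outcomes recorded at $x$.

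\begin{definition}[Uncertain Casebase]
An \emph{uncertain casebase} $\U$ assigns to each $x\in X$ a non-empty family $\U(x)$ of subsets of $Y$. We require that $\emptyset\in\U(x)$ for all but finitely many $x$, and that every member of $\U(x_\delta)$ contains $\delta$.
\begin{itemize}
\item A \emph{completion} is a casebase $D$ with $D(x)\in\U(x)$ for all $x$.
\item $\U$ \emph{forces} $y$ if every completion predicts $y$.
\item The set $K$ of \emph{certain} cases and the set $L$ of \emph{possible} cases are given by $K(x)=\bigcap\U(x)$ and $L(x)=\bigcup\U(x)$.
\end{itemize}
\end{definition}

The set $K$ is finite, whereas $L$ may be infinite. Every completion $D$ satisfies $K\subseteq D\subseteq L$.

\begin{definition}[Convexity]
A family of subsets of $Y$ is \emph{convex} if, whenever it contains both $\emptyset$ and $Y$, it contains both $\{\delta\}$ and $\{\nd\}$. We call $\U$ convex if every $\U(x)$ is convex.
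\end{definition}

Twelve of the fifteen non-empty families are convex. They include full knowledge (a family with one member), an optional case $\{\emptyset,\{y\}\}$, a case with an unknown label $\{\{\delta\},\{\nd\}\}$, an optional case with an unknown label $\{\emptyset,\{\delta\},\{\nd\}\}$, and complete ignorance $2^Y$. In particular, for any casebase $K$ and any $L\supseteq K$, the casebases between $K$ and $L$ are the completions of a convex $\U$.

Next, we describe attacks in a way that does not refer to a particular casebase.

\begin{definition}[Challenges and Blockers]
A case $\alpha$ is \emph{above} a case $\beta$ if $\alpha\sqsupset\beta$, or if $\alpha\equiv\beta$, $y_\alpha=\nd$ and $y_\beta=\delta$. It \emph{challenges} $\beta$ if it is above $\beta$ and $y_\alpha\neq y_\beta$. The \emph{blockers} of this challenge are
\[
B(\alpha,\beta)=\{\gamma\in X\times Y:\ y_\gamma=y_\alpha\text{ and }\alpha>\gamma\sqsupset\beta\}.
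\]
\end{definition}

Being above is a strict partial order on cases. If $\alpha\equiv\beta$, then $B(\alpha,\beta)=\emptyset$. We can now state the condition that will replace agreement of the preferred cases.

\begin{definition}[Certificate]\label{def:certificate}
Let $K\subseteq L$ be sets of cases. A set $W\subseteq L$ is \emph{$y$-closed} for $(K,L)$ if:
\begin{description}
\item[(W1)] every relevant $\bar y$-case $\beta\in W$ is challenged by some $\alpha\in K\cap W$ with $B(\alpha,\beta)\cap L\subseteq W$;
\item[(W2)] every $y$-case $\alpha\in W$ is relevant, and $W$ contains every $\beta\in L$ that challenges $\alpha$ and has $B(\beta,\alpha)\cap K=\emptyset$.
\end{description}
A \emph{$y$-certificate} is a $y$-closed set that contains $d$.
\end{definition}

Intuitively, an advocate of $y$ undertakes to defeat the $\bar y$-cases of $W$ and to defend its $y$-cases. By (W1), the advocate may cite only certain cases, and must also defend any possible case that could block the one cited. By (W2), the advocate must answer every possible challenge that no certain case blocks. The definition does not quantify over completions.

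To find certificates, we give a status to every case, including those absent from the casebase.

\begin{definition}[Status]\label{def:status}
Let $D$ be a casebase and $\beta\in X\times Y$.
\begin{itemize}
\item A case $\alpha$ \emph{strikes} $\beta$ in $D$ if $\alpha\in D$, $\alpha$ challenges $\beta$, and $B(\alpha,\beta)\cap D=\emptyset$.
\item $\beta$ is \emph{accepted} in $D$ if it is relevant and no accepted case strikes it. Otherwise it is \emph{rejected}.
\item $\beta$ \emph{favours} $y$ in $D$ if it is an accepted $y$-case or a rejected $\bar y$-case.
\end{itemize}
We write $F_y(D)$ for the set of all cases that favour $y$ in $D$.
\end{definition}

This is a recursion on the number of cases of $D$ above $\beta$, so it has a unique solution. Every case favours exactly one outcome, and $D$ predicts the outcome that $d$ favours (Lemma~\ref{lem:basic}). In Example~\ref{ex:motivation}, the case $C_3$ has outcome $+$ but favours $-$. This suggests selecting doubtful cases by the outcome they favour.

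\begin{definition}[Worst-Case Completion]\label{def:worst}
Let $\U$ be convex with $L$ finite, and let $y\in Y$. List $L$ so that every case comes after all the cases above it. The casebase $D_y$ is built from $D:=K$ as follows.
\begin{enumerate}
\item Go through $L\setminus K$ in the listed order, adding a case to $D$ iff it favours $\bar y$ in the current $D$.
\item At every $x$ with $D(x)\notin\U(x)$, replace $D(x)$ by $\{\bar y\}$.
\end{enumerate}
\end{definition}

\section{Forced Outcomes}\label{sec:results}

\subsection{An Exact Criterion}

Our main result holds for any preorders, irrelevance relation and default argument, and the completions may be incoherent.\footnote{Theorems~\ref{thm:main} and~\ref{thm:preferred} and Corollary~\ref{cor:consequences} are proved in Appendix~\ref{app:proofs}. The running time and Theorem~\ref{thm:dichotomy} are proved in Appendix~\ref{app:complexity}.}

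\begin{theorem}\label{thm:main}
Let $\U$ be a convex uncertain casebase with certain cases $K$ and possible cases $L$, and let $y\in Y$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\U$ forces $y$;
\item[(ii)] there is a $y$-certificate for $(K,L)$.
\end{enumerate}
If $m=|L|$ is finite, then $D_y$ is a completion, and (i) and (ii) are also equivalent to:
\begin{enumerate}
\item[(iii)] $D_y$ predicts $y$.
\end{enumerate}
In that case, either a certificate or a completion predicting $\bar y$ can be found in time $O(m^3+nm^2)$, counting each preorder comparison and each relevance test as one step.
\end{theorem}

Theorem~\ref{thm:old} corresponds to one particular certificate. Under its hypotheses, let $K$ consist of $d$ and the preferred cases, let $L=D$, and let $W$ be all of $D$ except the irrelevant $y$-cases. Theorem~\ref{thm:main} says that, for convex uncertain casebases, certificates account for every valid guarantee.

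\begin{example}
In Example~\ref{ex:motivation}, $K=\{d,C_1,C_2\}$ and $L=K\cup\{C_3,C_4\}$. To build $D_+$, we first consider $C_4$. It is accepted, so it favours $+$ and is omitted. Then $C_3$ is rejected, so it favours $-$ and is added. This gives the completion that predicts $-$. If $C_4$ becomes certain, then $\{d,C_4\}$ is a $+$-certificate, so $+$ is forced although the preferred cases disagree.
\end{example}

The theorem and its proof have consequences for every individual prediction.

\begin{corollary}\label{cor:consequences}
Let $D$ be any casebase, and let $y$ be its prediction.
\begin{enumerate}
\item Every casebase $E$ with $D\cap F_y(D)\subseteq E\subseteq D\cup F_y(D)$ predicts $y$.
\item Let $Z\subseteq X\setminus\{x_\delta\}$ be finite. Suppose that $y$ is still predicted whenever the sets $D(x)$, $x\in Z$, are all replaced by singletons. Then $y$ is still predicted whenever they are replaced by arbitrary subsets of $Y$.
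\item One can find in polynomial time a casebase $K\subseteq D$, minimal under inclusion, such that every casebase between $K$ and $D$ predicts $y$.
\end{enumerate}
\end{corollary}

The first part identifies insertions and deletions that are safe in any combination. By the second, a prediction that withstands all relabellings of some records also withstands their deletion or contradictory duplication. The third gives every prediction a minimal set of cases that suffices for it within $D$.

\subsection{Nearest and Preferred Cases}

We now return to regular models, and suppose that only the preferred cases, or only the nearest cases, are known. Here the answer has a closed form.

\begin{definition}[Isolated Case]
A preferred $\delta$-case of $D$ is \emph{uncontested} if no $\nd$-case of $D$ is equivalent to it. A nearest $\nd$-case $\alpha$ is \emph{isolated} if there are no $x\in X$ and uncontested preferred $\delta$-case $\beta$ such that
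\[
x_\alpha\ge x>x_\delta\qquad\text{and}\qquad x_\beta\sqsupset x .
\]
\end{definition}

Intuitively, no non-trivial part of an isolated case is outranked by an uncontested preferred $\delta$-case. For feature sets under the single order $\supseteq$, this just says that $x_\alpha$ is disjoint from every such $x_\beta$.

\begin{theorem}\label{thm:preferred}
Let the model be regular and let $D$ be any casebase, coherent or not. Let $T$ be its set of preferred (respectively, nearest) cases.
\begin{enumerate}
\item If every preferred case has outcome $\delta$, then $D$ predicts $\delta$.
\item If $T$ contains an isolated case, then $D$ predicts $\nd$.
\item Otherwise, there are two casebases with different predictions that both have $T$ as their set of preferred (respectively, nearest) cases. If $D$ is coherent, both can be taken coherent.
\end{enumerate}
\end{theorem}

A case of $D$ equivalent to a preferred case is itself preferred, so the hypotheses of parts~1 and~2 depend on $D$ only through $T$. Thus $T$ determines the prediction \emph{if and only if} one of these two hypotheses holds. If all preferred cases have outcome $\nd$, they are all isolated, so Theorem~\ref{thm:old} follows, without its coherence assumption. The improvement is strict even for coherent casebases.

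\begin{example}
In the setting of Example~\ref{ex:motivation}, suppose that the preferred cases are $C_2$ and $C_4$. The only $x$ with $x_{C_4}\ge x>x_\delta$ is $x_{C_4}$, and $C_2\not\sqsupset C_4$. So $C_4$ is isolated and the prediction is $+$, whatever the other cases are. If the preferred cases are $C_1$ and $C_2$, then $x=(\emptyset,\{a\})$ shows that $C_1$ is not isolated, and we have seen both predictions occur. Since $C_1$ and $C_2$ share no feature, disjointness no longer implies isolation when there are two preorders.
\end{example}

\subsection{The Role of Convexity}

Finally, we show that the convexity assumption marks the limit of tractability. Let $\Sigma$ be a set of non-empty families of subsets of $Y$. An instance of $\textsc{Forced}(\Sigma)$ consists of:
\begin{itemize}
\item a finite list of characterisations that includes $x_\delta$, with their comparisons and relevance;
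\item an uncertain casebase $\U$ on this list, in which each $\U(x)$ belongs to $\Sigma$ or has just one member;
\item an outcome $y$.
\end{itemize}
The question is whether $\U$ forces $y$.

\begin{theorem}\label{thm:dichotomy}
If every family in $\Sigma$ is convex, then $\textsc{Forced}(\Sigma)$ is in P. Otherwise it is coNP-complete, even for regular models on feature sets with the single order $\supseteq$.
\end{theorem}

The choices at different characterisations must also be independent. If a past case with a known outcome may have either of two characterisations, then forcing is coNP-hard, even when all completions are coherent (Appendix~\ref{app:complexity}).

\section{Related Work and Discussion}\label{sec:related}

The closest results are the sufficient conditions in~\cite[Proposition~2]{cst}, \cite[Theorem~26 of the arXiv version]{ppt} and~\cite[Theorems~2 and~3]{gould}. From the proofs in~\cite{ppt,gould} we take the step of passing from a potential attacker to a most concise one, which is Lemma~\ref{lem:basic}(a) below. Later work adds supports~\cite{supported} or learnt gradual strengths~\cite{neuro} to AA-CBR. Those are different classifiers, and we make no claims about them.

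Our certificates follow the pattern of the dispute trees used to explain AA-CBR~\cite{cst,arbitrated}, in which one side needs a single reply and must withstand every reply of the other. What we add is the treatment of blockers, which lets one certificate serve all completions, together with the proof that one always exists when a convex uncertain casebase forces an outcome. Paulino-Passos and Toni~\cite{trees} reuse dispute trees for different inputs, and Odekerken et al.~\cite{odekerken} study precedential constraint when the new case is incomplete. In our setting the new case is fixed and the past cases vary. AA-CBR is known to violate cautious monotonicity~\cite{ppt}, and Corollary~\ref{cor:consequences}(1) gives a form of monotonicity that it does satisfy.

A forced outcome is a \emph{certain prediction} in the sense of Karla\v{s} et al.~\cite{karlas}, who give efficient algorithms for nearest-neighbour classifiers. The idea of testing one extreme possible world appears in their MinMax algorithm. In \model, the effect of a case depends on the choices made above it, so the extreme world has to be built adaptively.

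We take the term \emph{completion} from incomplete AFs, where deciding whether an argument is in the grounded extension of every completion is coNP-complete~\cite{baumeister}. Our problem might appear harder, since adding a case can also remove attacks between other cases. It is tractable because of the structure of \model: a case can displace an attacker of $\beta$ only if it has the same outcome and itself challenges $\beta$.

\section{Conclusion}\label{sec:conclusion}

We have characterised the outcomes forced by convex uncertain casebases in \model, and shown that one worst-case completion decides the question when the possible cases are finitely many. For regular models, we have determined exactly when the preferred or nearest cases fix the prediction. Our running time is polynomial in the number of possible cases, which may be large when they are described implicitly. We leave implicit descriptions, and uncertainty with a bound on the number of changes, for future work.

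\begin{thebibliography}{99}

\bibitem{baumeister} D.~Baumeister, M.~J\"arvisalo, D.~Neugebauer, A.~Niskanen and J.~Rothe. Acceptance in incomplete argumentation frameworks. \emph{Artificial Intelligence} 295, 2021.

\bibitem{dear} O.~Cocarascu, A.~Stylianou, K.~\v{C}yras and F.~Toni. Data-empowered argumentation for dialectically explainable predictions. In \emph{ECAI}, 2449--2456, 2020.

\bibitem{arbitrated} K.~\v{C}yras et al. Explanations by arbitrated argumentative dispute. \emph{Expert Systems with Applications} 127, 2019.

\bibitem{cst} K.~\v{C}yras, K.~Satoh and F.~Toni. Abstract argumentation for case-based reasoning. In \emph{KR}, 2016.

\bibitem{dung} P.~M.~Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence} 77:321--357, 1995.

\bibitem{supported} A.~Gould, G.~de Olim Gaul and F.~Toni. Supported abstract argumentation for case-based reasoning. arXiv:2507.04994, 2025.

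\bibitem{gould} A.~Gould, G.~Paulino-Passos, S.~Dadhania, M.~Williams and F.~Toni. Preference-based abstract argumentation for case-based reasoning. In \emph{KR}, 394--404, 2024. Version with appendix: arXiv:2408.00108.

\bibitem{neuro} A.~Gould and F.~Toni. Neuro-argumentative learning with case-based reasoning. arXiv:2505.15742, 2025.

\bibitem{karlas} B.~Karla\v{s}, P.~Li, R.~Wu, N.~M.~G\"urel, X.~Chu, W.~Wu and C.~Zhang. Nearest neighbor classifiers over incomplete information: from certain answers to certain predictions. arXiv:2005.05117, 2020.

\bibitem{odekerken} D.~Odekerken, F.~Bex and H.~Prakken. Justification, stability and relevance for case-based reasoning with incomplete focus cases. In \emph{ICAIL}, 2023.

\bibitem{ppt} G.~Paulino-Passos and F.~Toni. Monotonicity and noise-tolerance in case-based reasoning with abstract argumentation. In \emph{KR}, 508--518, 2021. Version with appendix: arXiv:2107.06413.

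\bibitem{trees} G.~Paulino-Passos and F.~Toni. On monotonicity of dispute trees as explanations for case-based reasoning with abstract argumentation. \emph{CEUR Workshop Proceedings} 3209, 2022.

\end{thebibliography}

\appendix

\section{Theorem Proofs}\label{app:proofs}

\subsection{Auxiliary Lemmas}

This subsection assumes neither regularity nor coherence. By \emph{downward induction} we mean induction on the number of cases of $D$ above a given case.

\begin{lemma}\label{lem:basic}
Let $D$ be a casebase and $\beta$ any case.
\begin{enumerate}
\item[(a)] If $\alpha\in D$ challenges $\beta$, then some case in $(\{\alpha\}\cup B(\alpha,\beta))\cap D$ strikes $\beta$.
\item[(b)] The status of $\beta$ depends on $D$ only through the cases of $D$ above $\beta$.
\item[(c)] $D$ predicts $y$ iff $d\in F_y(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a $>$-minimal member $\gamma$ of this finite non-empty set. It challenges $\beta$, and $B(\gamma,\beta)\subseteq B(\alpha,\beta)$. By minimality, $B(\gamma,\beta)\cap D=\emptyset$.

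(b) The challengers of $\beta$ and their blockers are all above $\beta$, and being above is transitive. The claim follows by downward induction.

(c) Between cases of $D$, every strike is an attack. The only attacks that are not strikes go from a $\delta$-case to an equivalent $\nd$-case. We show that a $\delta$-case $\beta\in D$ is in $\G$ iff it is accepted. Taking $\beta=d$ then gives the claim.

Suppose that $\beta$ is accepted, and argue by downward induction. As $\beta$ is relevant, $N$ does not attack it. So any attacker $\alpha$ strikes $\beta$, and is therefore rejected. Either $\alpha$ is irrelevant and is attacked by $N\in\G$, or it is struck by an accepted $\delta$-case, which is in $\G$ by induction. Hence $\G$ defends $\beta$, and $\beta\in\G$.

Conversely, suppose that some $G_i$ contains a rejected $\delta$-case $\beta$, and take $i$ least. Since $N$ is unattacked, $\beta$ is relevant. So $\beta$ is struck by an accepted $\nd$-case $\alpha$, and $G_{i-1}$ contains an attacker of $\alpha$. Let $j<i$ be least such that $G_j$ contains an attacker $\gamma$ of $\alpha$. As $\alpha$ is relevant, $\gamma\ne N$, so $\gamma$ is a $\delta$-case. It is accepted, by the choice of $i$. If $\gamma\equiv\alpha$, then $\alpha$ attacks $\gamma$, so $G_{j-1}$ contains an attacker of $\alpha$, contrary to the choice of $j$. Hence $\gamma$ strikes $\alpha$, which is impossible because both are accepted.
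\end{proof}

\begin{lemma}\label{lem:sound}
If $W$ is $y$-closed for $(K,L)$ and $D$ is a casebase with $K\subseteq D\subseteq L$, then $W\subseteq F_y(D)$.
\end{lemma}

\begin{proof}
We use downward induction on the members of $W$.

Let $\beta\in W$ be a $\bar y$-case. If it is irrelevant, it is rejected. Otherwise take $\alpha\in K\subseteq D$ as in (W1). By Lemma~\ref{lem:basic}(a), $\beta$ is struck by some $\gamma\in(\{\alpha\}\cup B(\alpha,\beta))\cap D\subseteq W$. By induction the $y$-case $\gamma$ is accepted, so $\beta$ is rejected.

Let $\alpha\in W$ be a $y$-case. It is relevant by (W2). If $\beta$ strikes $\alpha$, then $\beta\in L$ and $B(\beta,\alpha)\cap K=\emptyset$, so $\beta\in W$ by (W2). By induction the $\bar y$-case $\beta$ is rejected. Hence $\alpha$ is accepted.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $D$ be a casebase with $K\subseteq D\subseteq L$. Suppose that
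\begin{equation}\label{eq:extremal}
D\cap F_y(D)\subseteq K\qquad\text{and}\qquad L\setminus D\subseteq F_y(D).
\end{equation}
Then $W=L\cap F_y(D)$ is $y$-closed for $(K,L)$.
\end{lemma}

\begin{proof}
For (W1), let $\beta\in W$ be a relevant $\bar y$-case. It is rejected, so an accepted $y$-case $\alpha\in D$ strikes it. Then $\alpha\in D\cap F_y(D)\subseteq K\cap W$. As $B(\alpha,\beta)$ is disjoint from $D$, we have $B(\alpha,\beta)\cap L\subseteq L\setminus D\subseteq W$.

For (W2), let $\alpha\in W$ be a $y$-case. It is accepted, and hence relevant. Let $\beta\in L$ challenge $\alpha$, with $B(\beta,\alpha)\cap K=\emptyset$. If $\beta\notin D$, then $\beta\in W$ by~\eqref{eq:extremal}. If $\beta\in D$, then by Lemma~\ref{lem:basic}(a) some $\gamma\in(\{\beta\}\cup B(\beta,\alpha))\cap D$ strikes $\alpha$. Since $\alpha$ is accepted, the $\bar y$-case $\gamma$ is rejected. So $\gamma\in D\cap F_y(D)\subseteq K\cap W$. No blocker lies in $K$, so $\gamma=\beta$, and again $\beta\in W$.
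\end{proof}

\begin{lemma}\label{lem:neutral}
Suppose that $c=(x,t)$ is rejected in $D$ and $c'=(x,\bar t)$ is accepted in $D$. If a casebase $E$ differs from $D$ only in whether it contains $c$, then every case has the same status in $E$ as in $D$.
\end{lemma}

\begin{proof}
Suppose that $\alpha$ strikes $\beta$ in exactly one of $D$ and $E$. We claim that $\alpha$ is rejected in $D$. This holds by assumption if $\alpha=c$. Otherwise $\alpha\in D\cap E$, $c\in B(\alpha,\beta)$ and $B(\alpha,\beta)\cap D\subseteq\{c\}$. Thus $y_\alpha=t$ and $\alpha>c'\sqsupset\beta$. It follows that $\alpha$ challenges $c'$ and that
\[
B(\alpha,c')\subseteq B(\alpha,\beta)\setminus\{c\}.
\]
So $\alpha$ strikes $c'$ in $D$. As $c'$ is accepted, $\alpha$ is rejected, which proves the claim.

Consequently, the cases accepted in $D$ strike the same cases in $E$ as in $D$. The statuses in $D$ therefore satisfy the recursion of Definition~\ref{def:status} for $E$, and that recursion has a unique solution.
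\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemmas~\ref{lem:sound} and~\ref{lem:basic}(c) show that (ii) implies (i), for finite or infinite $L$.

\medskip\noindent\emph{Finite $L$.}
Let $D^\circ$ be the casebase after step~1 of Definition~\ref{def:worst}. Once a case $\alpha$ is considered, no case above it is added. By Lemma~\ref{lem:basic}(b), its status at that time is its status in $D^\circ$. Hence
\begin{equation}\label{eq:greedy}
\text{for all }\alpha\in L\setminus K:\qquad \alpha\in D^\circ\iff\alpha\notin F_y(D^\circ).
\end{equation}
This gives~\eqref{eq:extremal}, so $L\cap F_y(D^\circ)$ is $y$-closed by Lemma~\ref{lem:closed}.

We next show that step~2 yields a completion and changes no status. A convex family that lacks one of the singletons cannot contain both $\emptyset$ and $Y$. It therefore has one member, or two members that differ in one element. In both situations it contains every set between its intersection and its union.

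Now let $D^\circ(x)\notin\U(x)$. Since $K(x)\subseteq D^\circ(x)\subseteq L(x)$, the family $\U(x)$ must contain both singletons. In particular $\{\bar y\}\in\U(x)$, so $D_y$ is a completion. Moreover, both cases at $x$ lie in $L\setminus K$, and $D^\circ(x)$ is $Y$ or $\emptyset$. We apply~\eqref{eq:greedy}.
\begin{itemize}
\item If $D^\circ(x)=Y$, both cases favour $\bar y$. So $(x,y)$ is rejected and $(x,\bar y)$ is accepted, and step~2 deletes $(x,y)$.
\item If $D^\circ(x)=\emptyset$, both cases favour $y$. So $(x,\bar y)$ is rejected and $(x,y)$ is accepted, and step~2 adds $(x,\bar y)$.
\end{itemize}
By Lemma~\ref{lem:neutral}, applied to these characterisations one after another, no status changes. Thus $L\cap F_y(D_y)=L\cap F_y(D^\circ)$ is $y$-closed.

As $D_y$ is a completion, (i) implies (iii). If (iii) holds, then $d\in F_y(D_y)$, so $L\cap F_y(D_y)$ is a certificate and (ii) holds.

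\medskip\noindent\emph{Arbitrary $L$.}
Let $W(\U)$ be the set of possible cases that favour $y$ in every completion of $\U$. If (i) holds, then $d\in W(\U)$. So it suffices to show that $W(\U)$ is $y$-closed. This is true when $L$ is finite. Indeed, $W(\U)\subseteq L\cap F_y(D_y)$ because $D_y$ is a completion, and Lemma~\ref{lem:sound} gives the reverse inclusion.

Suppose that $W(\U)$ is not $y$-closed. The failure is witnessed by a finite set $Q\subseteq L$. A failure of (W2) involves at most two cases. For a failure of (W1) at $\beta$, put $\beta$ in $Q$, and for each of the finitely many $\alpha\in K$ that challenge $\beta$, put in $Q$ one member of $(\{\alpha\}\cup B(\alpha,\beta))\cap L$ outside $W(\U)$.

For each $\gamma\in Q\setminus W(\U)$, choose a completion in which $\gamma$ does not favour $y$. Let $Z\subseteq X$ be a finite set containing the characterisations that occur in $Q$ or in these completions, and all $x$ with $\emptyset\notin\U(x)$. Let $\U'$ agree with $\U$ on $Z$ and equal $\{\emptyset\}$ elsewhere. Then $\U'$ is convex, its certain cases are $K$, and its possible cases form a finite set $L'$ with $Q\subseteq L'\subseteq L$.

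Every completion of $\U'$ is a completion of $\U$, and the chosen completions of $\U$ are completions of $\U'$. Hence $Q\cap W(\U')=Q\cap W(\U)$. So $Q$ also witnesses that $W(\U')$ is not $y$-closed for $(K,L')$. This contradicts the finite case.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:consequences}}

\begin{proof}
(1) Condition~\eqref{eq:extremal} holds for $K=D\cap F_y(D)$ and $L=D\cup F_y(D)$. By Lemma~\ref{lem:closed}, $F_y(D)$ is $y$-closed for $(K,L)$, and it contains $d$. By Lemma~\ref{lem:sound}, $d\in F_y(E)$.

(2) Fix the sets $D(x)$ outside $Z$. On $Z$, use either the family $\{\{\delta\},\{\nd\}\}$ everywhere or the family $2^Y$ everywhere. These two uncertain casebases are convex and have the same $K$ and $L$. By Theorem~\ref{thm:main}, they force the same outcomes.

(3) The required property holds for $K=D$, passes from $K$ to its supersets in $D$, and can be tested in polynomial time by Theorem~\ref{thm:main}. Starting from $K=D$, consider each case other than $d$ once, and delete it if the property is retained. The result is minimal.
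\end{proof}

\subsection{Proof of Theorem~\ref{thm:preferred}}

\begin{proof}
By regularity, $d$ is relevant, and so is any case that is $\le$ a relevant case. In particular, all blockers of a challenge by a relevant case are relevant. For parts~1 and~2 it suffices, by Lemmas~\ref{lem:sound} and~\ref{lem:basic}(c), to give a certificate for $K=T\cup\{d\}$ and $L=D$. Note that $K$ contains all preferred cases.

\medskip\noindent\emph{Part 1.}
Let $W$ be $D$ without its irrelevant $\delta$-cases. It contains $d$ and all $\nd$-cases of $D$, and it satisfies (W2) for $y=\delta$. A relevant $\nd$-case $\beta\in D$ is not preferred, so $\alpha\sqsupset\beta$ for some preferred case $\alpha$. This is a $\delta$-case, so it challenges $\beta$. Both $\alpha$ and its blockers are relevant, which gives (W1).

\medskip\noindent\emph{Part 2.}
Let $\alpha\in T$ be isolated. Suppose first that $\alpha\equiv d$. As $\alpha$ is nearest, all relevant cases of $D$ are equivalent to $d$, so none of them challenges the $\nd$-case $\alpha$. Thus $\alpha$ is accepted. It strikes $d$, so the prediction is $\nd$.

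Now suppose that $\alpha>d$. Put
\[
Z=\{z\in X:\ z\sqsupseteq x\text{ for some }x\text{ with }x_\alpha\ge x>x_\delta\}.
\]
Let $W$ consist of $d$, the relevant cases of $D$ with characterisation in $Z$, and the irrelevant $\delta$-cases of $D$. We check that $W$ is $\nd$-closed.

A $\nd$-case in $W$ is relevant and has its characterisation in $Z$. Its challengers in $D$ are $\delta$-cases with characterisations in $Z$, so they lie in $W$ whether or not they are relevant. This gives (W2).

For (W1) at $d$, we use $\alpha$. It challenges $d$, and every $\gamma\in\{\alpha\}\cup B(\alpha,d)$ satisfies $\alpha\ge\gamma>d$. So $\gamma$ is relevant and $x_\gamma\in Z$.

Any other relevant $\delta$-case $\beta\in W$ has $x_\beta\sqsupseteq x$ for some $x$ with $x_\alpha\ge x>x_\delta$. Choose a preferred case $\pi\sqsupseteq\beta$. If $\pi$ were an uncontested $\delta$-case, isolation would exclude $x_\pi\sqsupset x$, so $x_\pi\equiv x\le x_\alpha$. As $\pi$ is nearest, we would get $\pi\equiv\alpha$, so $\pi$ would be contested. Hence there is a preferred $\nd$-case $\pi'\equiv\pi$, possibly $\pi$ itself. It challenges $\beta$, whether $\pi'\sqsupset\beta$ or $\pi'\equiv\beta$. Both $\pi'$ and its blockers are relevant and have characterisations in $Z$. This gives (W1).

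\medskip\noindent\emph{Part 3.}
Here some preferred case $\alpha_0$ has outcome $\nd$, and no case of $T$ is isolated. In particular $\alpha_0>d$, so $d\notin T$. No two members of $T$ are related by $>$.

Let $D_1=T\cup\{d\}\subseteq D$. Its set of preferred (respectively, nearest) cases is $T$. No case of $D_1$ challenges $\alpha_0$, and none blocks its challenge to $d$. So $D_1$ predicts $\nd$.

For each $\nd$-case $\alpha\in T$, choose a $\nd$-case $\alpha^*$ and an uncontested preferred $\delta$-case $\beta_\alpha$ of $D$ with
\[
\alpha\ge\alpha^*>d\qquad\text{and}\qquad\beta_\alpha\sqsupset\alpha^*.
\]
These exist because $\alpha$ is not isolated. If $\alpha^*\equiv\alpha$, take $\alpha^*=\alpha$. Let $D_2$ be $D_1$ together with all the cases $\alpha^*$.

Each case of $D_2\setminus T$ is $<$ a member of $T$. So $T$ is also the set of preferred (respectively, nearest) cases of $D_2$. The added cases all have outcome $\nd$, and none is equivalent to $d$ or to a member of $T$. Hence $D_1$ and $D_2$ are coherent if $D$ is, and each $\beta_\alpha$ remains uncontested in $D_2$.

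Every case of $D_2$ is $\le$ a relevant case of $D$, so none is $\sqsupset\beta_\alpha$. Thus $\beta_\alpha$ has no challenger in $D_2$ and is accepted. It strikes $\alpha^*$, because the only $\delta$-case of $D_2$ that is $<\beta_\alpha$ is $d$, and $d\not\sqsupset\alpha^*$. So every $\alpha^*$ is rejected. Any other $\nd$-case of $D_2$ is some $\alpha\in T$ with $\alpha>\alpha^*$, and $\alpha^*$ blocks its challenge to $d$. Therefore $d$ is accepted, and $D_2$ predicts $\delta$.
\end{proof}

\section{Deriving the Attack Relation from the Original Formulation}\label{app:derive}

In~\cite{gould}, $\alpha$ \emph{potentially attacks $\beta$ on order $i$} if their outcomes differ, $\alpha\succ_i\beta$, and $\alpha=_j\beta$ for all $j<i$. For cases with different outcomes, such an $i$ exists iff $\alpha\sqsupset\beta$, and it is then unique. The potential attack is an attack unless some $\gamma\in D$ with $y_\gamma=y_\alpha$ and $\alpha\ge\gamma$ satisfies one of the following:
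\begin{enumerate}
\item[(a)] $\gamma$ potentially attacks $\beta$ on order $i$, and $\alpha\succ_l\gamma$ for some $l\ge i$;
\item[(b)] $\gamma$ potentially attacks $\beta$ on some order $l>i$ (and hence not on order $i$).
\end{enumerate}
Under (a) we have $\alpha>\gamma\sqsupset\beta$. The same holds under (b), since then $\alpha\succ_i\beta=_i\gamma$.

Conversely, let $y_\gamma=y_\alpha$ and $\alpha>\gamma\sqsupset\beta$, and let $\gamma$ potentially attack $\beta$ on order $l$. If $l<i$, then $\gamma\succ_l\beta=_l\alpha$, contrary to $\alpha\ge\gamma$. If $l>i$, then (b) holds. If $l=i$, then $\alpha$ and $\gamma$ are equivalent on all orders before $i$, so $\alpha>\gamma$ gives (a). The original attacks are therefore exactly those of Definition~\ref{def:model}.

\section{Complexity Results}\label{app:complexity}

\subsection{The Running Time in Theorem~\ref{thm:main}}

We tabulate relevance, $>$, $\equiv$ and $\sqsupset$ on $L$, and list $L$ as in Definition~\ref{def:worst}, in time $O(nm^2)$. We then compute the status of every case of $L$ in the listed order, carrying out step~1 as we go. A case has at most $m$ challengers in the current casebase. Their statuses are already known, and each can be checked for blockers in time $O(m)$. This takes time $O(m^3)$ in total. Step~2 takes time $O(m)$ and changes no status. If $d$ favours $y$, we return the certificate $L\cap F_y(D_y)$. Otherwise we return $D_y$.

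\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\begin{proof}
Families with one member are convex, so the first assertion follows from Theorem~\ref{thm:main}. The problem is always in coNP, since a completion predicting $\bar y$ can be guessed and checked.

Suppose that $\Sigma$ contains a non-convex family $\mathcal A$. Then for some outcome $t$,
\[
\{\emptyset,Y\}\subseteq\mathcal A\subseteq\{\emptyset,\{t\},Y\}.
\]
Let $\varphi$ be a formula in conjunctive normal form. By adding the clauses $v\vee\neg v$, we may assume that every literal occurs in a clause. We build a partially ordered set of characterisations. For each variable $v$ it has an element $s_v$ with $\U(s_v)=\mathcal A$. Every other element carries exactly one case, which is certain:
\begin{itemize}
\item for each variable $v$, the $t$-cases $p_v,\ell_v,\ell_{\neg v}$ and the $\bar t$-cases $q_v,u_v$;
\item for each clause $C$, a $\bar t$-case $c_C$;
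\item a $t$-case $r$.
\end{itemize}
The order is the transitive closure of
\[
p_v>s_v,\quad q_v>s_v,\quad s_v>\ell_v,\quad s_v>u_v>\ell_{\neg v},\quad \ell_\lambda>c_C\ \ (\lambda\in C),\quad c_C>r .
\]
If $t=\delta$, let $d=r$. Otherwise add $d$ as a further element with $r>d$. Represent each element $z$ by the feature set $\{z'\neq d: z'\le z\}$, and let $x_N$ contain all features. This realises the order as $\supseteq$ in a regular model in which all cases are relevant.

Let $D$ be a completion. The cases $p_v$ and $q_v$ have no challengers in $D$ and are accepted. Each case at $s_v$ is struck by one of them and is rejected.

The case $(s_v,\bar t)$ is the only possible blocker of the challenge by $q_v$ to $\ell_v$, and the only other possible challenger of $\ell_v$. So $\ell_v$ is accepted iff $\bar t\in D(s_v)$. In the same way, $u_v$ is accepted iff $t\in D(s_v)$. The only case that strikes $\ell_{\neg v}$ is $u_v$, so $\ell_{\neg v}$ is accepted iff $t\notin D(s_v)$. Among the two literal cases of $v$, therefore, only $\ell_v$ is accepted if $D(s_v)=Y$, only $\ell_{\neg v}$ is accepted if $D(s_v)=\emptyset$, and neither is accepted if $D(s_v)=\{t\}$.

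The literal cases are pairwise incomparable. Every case of $D$ above $c_C$ is either $\ell_\lambda$ for some $\lambda\in C$, or is strictly greater than such a case. So $c_C$ is struck exactly by the cases $\ell_\lambda$ with $\lambda\in C$. Similarly, $r$ is struck exactly by the clause cases, since every literal occurs in a clause. Hence $r$ is accepted iff every clause has a literal whose case is accepted.

Finally, $D$ predicts $t$ iff $r$ is accepted: either $r=d$, or $r$ is the only case that strikes $d$. So some completion predicts $t$ iff $\varphi$ is satisfiable. Equivalently, $\U$ forces $\bar t$ iff $\varphi$ is unsatisfiable. The construction takes polynomial time.
\end{proof}

The same construction proves the remark after Theorem~\ref{thm:dichotomy}. Take $t=\delta$ and omit $p_v,q_v,s_v,u_v$. For each $v$, let a single $\delta$-case have the characterisation of either $\ell_v$ or $\ell_{\neg v}$. All resulting casebases are coherent, and the literal cases present are accepted. As before, $\nd$ is forced iff $\varphi$ is unsatisfiable.

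\end{document}
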